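# The Power of Higher Differential Variants for Affine Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Platzer prove liveness for ordinary differential equations (ODEs) using polynomials whose $k$-th Lie derivative has a positive lower bound. This paper studies how much the order $k$ matters for affine ODEs, when variants are polynomials of any degree in the state variables and no auxiliary variables are added. For $u'=u,\ v'=u+v$, the wedge $u\ge1,\ 0\le v\le Tu$ has a variant of order $k$ if and only if $T<\max(k,2)$. For this one ODE, every order $k\ge2$ proves a liveness property that no lower order proves, and some valid properties are beyond all orders. Conversely, for every affine ODE, a closed set has a variant of some order if all solutions leave it and it traps only decaying solutions at projective infinity. Order one suffices for all such sets exactly when the system matrix is scalar on its unstable subspace. Otherwise, no bounded order suffices.

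**Keywords:** differential equations, liveness, differential variants, lower bounds, converse theorems

## 1 Introduction

A liveness property of an ODE says that its solutions reach a goal. The basic certificate is a *differential variant* [11], a polynomial that increases at a definite rate but is bounded above until the goal is reached. A *staging set* [14] specifies where these inequalities must hold. Tan and Platzer [17, 18] derive both arguments in differential dynamic logic (dL). They also introduce a rule $\mathrm{dV}^k$ that bounds the $k$-th Lie derivative instead of the first.

It is not evident that this rule adds any power. The user may choose the variant, so a higher degree or a better staging set might always make up for a lower order. On compact staging sets, order one is indeed as good as any. Higher-derivative conditions for Lyapunov stability also reduce to first-order ones [3].

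This paper answers the question for affine ODEs $x'=Ax+b$. These are exactly the globally Lipschitz polynomial ODEs, for which [17] states its rule. There are three results, summarized in Table 1:

- **An exact lower bound.** For one planar linear ODE, crossing a wedge in time $T>2$ requires order at least $T$, whatever the degree and the staging set. The order can thus be exponential in the size of the formula. A corresponding bound holds for proofs with several stages.
- **A converse theorem.** Some order suffices for every *strongly transient* set. This is a closed set, possibly unbounded, that all solutions leave and that traps only decaying solutions at projective infinity. Nothing is assumed about $A$.
- **A dichotomy.** For a given affine ODE, either order one suffices for all strongly transient sets or no bounded order does. The unstable part of $A$ determines which.

The lower bounds concern variant rules applied to the given ODE. They do not limit dL as a whole, which can add clocks and record initial values.

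**Table 1.** Orders of polynomial variants for affine ODEs.

| Set | ODE | Order | Reference |
|---|---|---|---|
| Wedge of width $T$ | $u'=u,\ v'=u+v$ | $k$ works iff $T<\max(k,2)$ | Thm. 2 |
| Strongly transient | $A$ scalar on its unstable subspace | $1$ works | Thm. 6 |
| Strongly transient | Any other $A$ | some order works, with no uniform bound | Thms. 6, 9 |
| Closed, left by all solutions | Two planar examples | no order works | App. C |

Appendix A states the classical facts used. Full proofs are in Appendix B, and Appendix C has counterexamples.

## 2 Background

### 2.1 Syntax and Semantics

All ODEs $x'=f(x)$ below are affine with constant real coefficients, so their solutions exist for all time. The formula $\langle x'=f(x)\rangle P$ says that the solution reaches $P$. The formula $[x'=f(x)\,\&\,Q]S$ says that it satisfies $S$ for as long as it has stayed in $Q$. Arithmetic formulas are identified with the sets they define.

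The Lie derivative of a polynomial $p$ is $Lp=\nabla p\cdot f$. A *form* is a homogeneous polynomial. The *stable*, *center* and *unstable* subspaces of a matrix are its real spectral subspaces for the eigenvalues with negative, zero and positive real part.

For a linear ODE, $L$ preserves forms of each degree. If all eigenvalues of $A$ have positive real part, then $L$ is invertible on forms of positive degree, and integration by parts gives

$$L^{-k}H(x)=\int_0^\infty \frac{s^{k-1}}{(k-1)!}\,H(e^{-sA}x)\,ds. \tag{1}$$

The running example is
$$\alpha\ \equiv\ u'=u,\ v'=u+v.$$
Its solutions are $e^t(u_0,\,v_0+tu_0)$, so the slope $v/u$ grows at unit speed.

### 2.2 Proof Rules

A *variant of order $k\ge1$* on a set $S\subseteq\mathbb R^n$ is a polynomial $p\in\mathbb R[x]$ with
$$p\le0\quad\text{and}\quad L^kp\ge1\qquad\text{on }S.$$
By scaling, any positive constant can replace $1$. Variants are used through the rule

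$$\mathrm{SP}^k\quad\frac{\Gamma\vdash[x'=f(x)\,\&\,\neg P]S\qquad S\vdash p\le0\land L^kp\ge1}{\Gamma\vdash\langle x'=f(x)\rangle P}.$$

The rule is sound. A solution that avoids $P$ would stay in $S$, where integrating $k$ times gives $p\to+\infty$, contradicting $p\le0$.

The case $k=1$ is rule SP of [17]. Taking $P$ to be $p\ge0$ or $p>0$, with $S\equiv\neg P$, gives rule $\mathrm{dV}^k$. Lower bounds for $\mathrm{SP}^k$ therefore apply to both.

If $S$ is compact and $p$ has order $k$, then $L^{k-1}p$ minus a constant is a variant of order one. The lower bounds below come from the behavior at infinity.

## 3 Lower Bounds on the Order

Say that $S\subseteq\mathbb R^2$ *covers* the slope $\tau$ if $(r,r\tau)\in S$ for arbitrarily large $r>0$.

**Lemma 1 (Width bound).** *Suppose $S$ covers all slopes in a nonempty interval $(\tau_0,\tau_1)$ and has a variant $p$ of order $k$ for $\alpha$. Then $\tau_1-\tau_0\le\max(k,2)$. Equality is possible only if $k\ge2$, $p$ is affine and $L^kp(1,\tau_0)=0$.*

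*Proof Sketch (Appendix B.1).* Formula (1) expresses the leading form of $p$ as an integral against a Laguerre weight. For every degree, this integral has an exact quadrature rule with positive weights and nodes in $[0,\max(k,2)]$. On a wider interval, this forces the leading form to take a positive value. ∎

**Theorem 2 (Exact order).** *For $T>0$, the wedge $W_T=\{u\ge1,\ 0\le v\le Tu\}$ has a variant of order $k$ for $\alpha$ if and only if $T<\max(k,2)$.*

*Proof Sketch (Appendix B.2).* Necessity follows from Lemma 1. For $T<k$, a multiple of $v-Tu$ is a variant. For $k=1$ and $T<2$, a variant is built from the quadrature nodes. ∎

At order one, arbitrary polynomials thus reach twice the width that $v-Tu$ reaches. At every higher order, they gain nothing over it.

**Corollary 3 (Strict hierarchy).** *For each $k\ge2$, the sequent*
$$v\ge1\ \vdash\ \langle\alpha\rangle\,v\ge ku$$
*is the conclusion of an instance of $\mathrm{SP}^k$ with valid premises, but of no such instance of $\mathrm{SP}^j$ with $j<k$.*

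**Example 1.** The original rule $\mathrm{dV}^k$, which has no separate staging set, already exceeds every fixed order. Let $T\ge3$ be an integer and let $p=v(v-Tu)+1$. Where $p<0$, the slope $\tau=v/u$ lies in $(0,T)$ and $u^2>4/T^2$. For $k=2T+2$, these points satisfy
$$L^kp=2^ku^2\Big(\tau^2+(k-T)\tau+\frac{k(k-1-2T)}4\Big)\ge\frac{2^kk}{T^2}\ge1.$$
So $\mathrm{dV}^k$ proves $\vdash\langle\alpha\rangle\,p\ge0$. Every staging set for this sequent contains $\{p<0\}$, which covers $(0,T)$. By Lemma 1, no $\mathrm{SP}^j$ with $j<T$ applies.

One could try to save order by passing through several staging sets, each with its own variant. The next result gives the trade-off.

**Corollary 4 (Several stages).** *Let $T>0$ and let $S_1,\dots,S_m\subseteq\mathbb R^2$ have variants of orders $k_1,\dots,k_m$ for $\alpha$. Suppose that each solution from $u\ge1,\ v=0$ has times $0=t_0\le\dots\le t_m=T$ such that it lies in $S_i$ during $(t_{i-1},t_i)$. Then*
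$$T\le\sum_{i=1}^m\max(k_i,2).$$
*Such sets and variants exist whenever this inequality is strict.*

The times $t_i$ may depend on the solution.

## 4 Completeness of Higher Variants

For $S\subseteq\mathbb R^n$, define its *cone at infinity* by
$$S_\infty=\{\lim t_ix_i:\ x_i\in S,\ t_i\in\mathbb R,\ t_i\to0\},$$
taking all limits that exist. The $t_i$ may have either sign, so opposite directions are identified, as in projective space.

**Definition 5 (Strong transience).** A closed set $S$ is *strongly transient* for $x'=Ax+b$ if:

1. no solution stays in $S$ for all $t\ge0$, and
2. every solution of $x'=Ax$ that stays in $S_\infty$ for all $t\ge0$ tends to $0$.

Condition 2 is automatic if $S$ is compact or if all eigenvalues of $A$ have negative real part. The wedges $W_T$ are strongly transient for $\alpha$.

For linear ODEs, the definition includes every closed set that solutions leave robustly, in the following sense. Suppose all solutions leave some uniform neighborhood of $S$ in the metric of $\mathbb{RP}^n$. A solution violating condition 2 is bounded away from $0$. A large multiple of it would stay in that neighborhood, which is impossible.

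**Theorem 6 (Converse theorem).** *Every strongly transient set of an affine ODE has variants of all sufficiently large odd orders. If $A$ acts as a scalar on its unstable subspace, which may be $\{0\}$, then it has a variant of order one.*

*Proof Sketch (Appendix B.3).* Homogenize the ODE and choose a form $H$ that is negative on the relevant directions of $S$ but has positive time averages. For large $k$, the kernel in (1) varies slowly, so $L^{-k}H$ is positive definite on the unstable subspace. Center directions are then added one Jordan level at a time, using conserved quantities. Stable directions are added last. ∎

**Corollary 7 (Completeness for strongly transient staging sets).** *Let the ODE and a strongly transient semialgebraic set $S$ be defined over $\mathbb Q$. Then the right premise of $\mathrm{SP}^k$ is valid for some $k$ and some $p$ with real algebraic coefficients. In particular, one application of the rule proves $\langle x'=Ax+b\rangle\neg S$.*

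Appendix C shows that condition 2 cannot be dropped. Nor can it be weakened by allowing only positive $t_i$.

## 5 When Higher Orders Are Needed

Theorem 2 used a Jordan block. An obstruction also exists for every other planar expansion that is not scalar.

**Lemma 8 (Planar obstruction).** *Let $A$ be a non-scalar real $2\times2$ matrix whose eigenvalues have positive real part, and let $k_0\ge1$. There is a closed semialgebraic cone $\Omega=-\Omega$ with nonempty interior such that:*

- *every nonzero solution of $x'=Ax$ leaves $\Omega$, and*
- *for $1\le k\le k_0$, no nonzero form $F$ of positive degree satisfies $F\le0\le L^kF$ on $\Omega$.*

**Theorem 9 (Dichotomy).** *For an affine ODE $x'=Ax+b$, the following are equivalent:*

1. *$A$ acts as a scalar on its unstable subspace.*
2. *Every strongly transient set has a variant of order one.*
3. *There is $k_0$ such that every strongly transient semialgebraic set has a variant of order at most $k_0$.*

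Both statements are proved in Appendix B.4.

## 6 Related Work

**Liveness Proof Rules.** Differential variants are due to Platzer [11], staging sets to Sogokon and Jackson [14], and higher variants to Tan and Platzer [17, 18]. Platzer [12] separates classes of differential *invariants*, in part by examining leading terms. To our knowledge, the orders of variants had not been separated, and no converse theorem for higher variants on unbounded sets was known.

**Ranking Functions.** The closest lower bounds concern multiphase ranking functions for loops. Leike and Heizmann [8] give a terminating linear loop that has none. Ben-Amram and Genaim [4] use expanding maps on wedges to show that the required depth depends on the coefficients. The wedge examples here are continuous relatives of these loops. Recent work gives two-variable loops of superpolynomial depth [19]. All these bounds concern ranking functions with *affine* components, whereas Lemma 1 covers all polynomial degrees.

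Neumann, Ouaknine and Worrell [10] prove completeness of polynomial ranking functions for continuous semialgebraic updates with compact semialgebraic guards. Theorem 2 shows that the continuous-time analog fails without compactness, even when the escape time is bounded. Theorem 6 recovers it under strong transience by raising the order.

**Lyapunov Functions.** Ahmadi and Parrilo [3] turn higher-derivative stability conditions into ordinary Lyapunov functions by combining derivatives. Corollary 3 rules out such a conversion for polynomial variants. Polynomial Lyapunov functions can fail to exist for stable nonlinear ODEs [2]. Converse theorems for homogeneous systems [1] and cone-constrained systems [15] use rational functions. The approximation by forms in Step 1 of Appendix B.3 is standard and is also used in [1].

**Weighted Polynomials.** The constant $2$ in Theorem 2 reflects a classical fact: for $\deg h\le d$, the supremum of $e^{-ds}|h(s)|$ over $[0,\infty)$ is attained in $[0,2]$. See Mhaskar and Saff [9] and Saff and Totik [13].

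## 7 Conclusion

The order of a polynomial differential variant cannot in general be traded for degree, even for one planar linear ODE. All orders together suffice for the strongly transient sets of every affine ODE, and the unstable part of the matrix determines whether higher orders are needed for such sets. A characterization of the sets that have variants without being strongly transient remains open.

## A Classical Facts

**(F1) Quadrature** [7, 16]. For $a\ge1$, let $J(n,a)$ be the symmetric tridiagonal matrix with diagonal entries $2i+a$ for $0\le i<n$ and off-diagonal entries $\sqrt{i(i+a-1)}$ for $1\le i<n$. Its eigenvalues are positive and simple. The weight $x^{a-1}e^{-x}$ on $(0,\infty)$ has two quadrature rules with positive weights:

- The Gauss rule has the eigenvalues of $J(n,a)$ as nodes. It is exact up to degree $2n-1$.
- The Radau rule has $0$ and the eigenvalues of $J(n,a+1)$ as nodes. It is exact up to degree $2n$.

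**(F2) Coefficient bounds** [6]. For each nondegenerate compact interval $I$ there is $C$ such that, for all $d\ge1$, every polynomial $h$ of degree at most $d$ has coefficients of absolute value at most $C^d\int_I|h|$. This follows by expanding $h$ in Legendre polynomials.

**(F3) Trigonometric polynomials** [5]. Let $g\ne0$ be a real trigonometric polynomial of degree at most $d$ with $|g|\le1$ on $\mathbb R$. Then $|g^{(j)}|\le d^j$ on $\mathbb R$, and for $y\ne0$,
$$\log|g(x+iy)|\le d|y|+\frac{|y|}{\pi}\int_{\mathbb R}\frac{\log|g(\theta)|}{(\theta-x)^2+y^2}\,d\theta.$$

**(F4) Compactness.** Let $f,g$ be continuous on a compact space. If $g\ge0$, and $f>0$ wherever $g=0$, then $f+cg>0$ for all sufficiently large $c$.

## B Proofs

### B.1 Proof of Lemma 1

Put $\beta=\max(k,2)$ and assume $\tau_1-\tau_0\ge\beta$. We show that the stated equality case holds.

Let $F$ be the leading form of $p$ and $d$ its degree. Since $L^kp\neq0$, we have $d\ge1$. The degree-$d$ part of $L^kp$ is $H=L^kF$, which is nonzero because $L$ is invertible. Divide the variant inequalities at $(r,r\tau)$ by $r^d$ and let $r\to\infty$. Together with continuity, this gives
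$$F(1,\tau)\le0\le H(1,\tau)\qquad(\tau_0\le\tau\le\tau_1).$$

The polynomial $h(s)=H(1,\tau_1-s)$ is nonzero, has degree at most $d$, and is nonnegative on $[0,\tau_1-\tau_0]\supseteq[0,\beta]$. By (1),

$$\int_0^\infty h(s)\,s^{k-1}e^{-ds}\,ds=(k-1)!\,F(1,\tau_1)\le0. \tag{2}$$

**Case $d\ge2$.** Apply (F1) with $x=ds$. Use the Gauss rule if $d=2n-1$ and the Radau rule if $d=2n$. We claim that all nodes in the variable $s$ are smaller than $\beta$.

Since $\sqrt{i(i+a-1)}\le i+(a-1)/2$, for $n\ge2$ the row sums of $J(n,a)$, and hence its eigenvalues, are at most
$$\max\Big(4n-8+2a,\ \ 3n+\frac{3a-7}{2}\Big).$$

- If $d=2n-1$, then $n\ge2$ and $a=k\le\beta$. Both terms are below $d\beta$, because $(2n-3)\beta\ge4n-6>4n-8$ and $(2n-\frac52)\beta\ge4n-5>3n-\frac72$.
- If $d=2n$ with $n\ge2$, then $a=k+1\le\beta+1$. Both terms are below $d\beta$, because $(2n-2)\beta\ge4n-4>4n-6$ and $(2n-\frac32)\beta\ge4n-3>3n-2$.
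- If $d=2$, the only eigenvalue is $k+1<2\beta$.

This proves the claim. The weights are positive and $h\ge0$ at each node, so (2) forces $h$ to vanish at all nodes. The $n$ positive nodes lie in $(0,\beta)$, so they are zeros of multiplicity at least two. This gives $2n$ zeros in the Gauss case and $2n+1$ in the Radau case. Both counts exceed $d$, a contradiction.

**Case $d=1$.** The integral in (2) equals $(k-1)!\,h(k)$, so $h(k)=0$. A nonzero affine function changes sign at its zero. Thus $k$ is the right endpoint of $[0,\tau_1-\tau_0]$, which gives $\tau_1-\tau_0=k=\beta\ge2$. Finally, $L^kp(1,\tau_0)=h(k)=0$. ∎

### B.2 Proofs of Theorem 2 and Its Corollaries

*Proof of Theorem 2.* Suppose $T\ge\max(k,2)$. By Lemma 1, any variant of order $k$ on $W_T$ has $L^kp(1,0)=0$. This is impossible because $(1,0)\in W_T$.

If $T<k$, then on $W_T$ we have $v-Tu\le0$ and
$$L^k(v-Tu)=v+(k-T)u\ge k-T>0.$$

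It remains to treat $k=1$ and $T<2$. For $J(n,1)$, the indicator vector of the last $\lfloor\sqrt n\rfloor$ coordinates has Rayleigh quotient $4n-O(\sqrt n)$. Hence, for large $n$ and $d=2n-1$, the Gauss nodes $s_1<\dots<s_n$ of the weight $e^{-ds}$ satisfy $s_n>T$. Set
$$h(s)=\delta+(T-s)\prod_{i<n}(s-s_i)^2.$$
For small $\delta>0$, the Gauss rule gives $\int_0^\infty h(s)e^{-ds}ds<0$.

Let $H$ be the form of degree $d$ with $H(1,T-s)=h(s)$, and let $p=L^{-1}H$. Then $Lp\ge\delta$ on $W_T$, and $p(1,T)<0$ by (1). So $p$ is negative on the ray $v=Tu,\ u>0$. Every solution from $W_T$ reaches that ray within $W_T$, and $p$ increases on the way. Therefore $p<0$ on $W_T$. ∎

*Proof of Corollary 3.* Take $S\equiv1\le v\le ku$ and $p=v-ku$, so that $L^kp=v\ge1$ on $S$. The left premise is valid because a solution starting in $1\le v<ku$ has $u>0$ and increasing $v$.

Any staging set for this sequent contains $\{1\le v<ku\}$ and so covers $(0,k)$. For $j<k$ we have $k\ge\max(j,2)$, with equality only if $j=1$. Lemma 1 therefore excludes order $j$. ∎

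*Proof of Corollary 4.* Consider the solutions from $(r,0)$ as $r\to\infty$. Along a subsequence, each $t_i$ converges to some $\tau_i$. For $\tau\in(\tau_{i-1},\tau_i)$, the point $re^\tau(1,\tau)$ then lies in $S_i$ for all large $r$ in the subsequence. Lemma 1 gives $\tau_i-\tau_{i-1}\le\max(k_i,2)$. Summing proves the bound.

If the inequality is strict, choose the $t_i$ with $0<t_i-t_{i-1}<\max(k_i,2)$. Take $S_i=\{u\ge1,\ t_{i-1}u\le v\le t_iu\}$. The shears $(u,v)\mapsto(u,v+cu)$ map solutions to solutions, so Theorem 2 supplies the variants. ∎

### B.3 Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* Assume $S\ne\emptyset$. For $y=(x,z)\in\mathbb R^{n+1}$, let $My=(Ax+bz,0)$. In this proof, $L$ is the Lie derivative for $y'=My$. Let
$$K=\overline{\{t(x,1):x\in S,\ t\in\mathbb R\}}.$$
This is a closed symmetric cone. Its section at $z=1$ is $S$ and its section at $z=0$ is $S_\infty$.

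Write $y=y_s+y_c+y_u$ along the stable, center and unstable subspaces $E_s,E_c,E_u$ of $M$. Put $E=E_c\oplus E_u$. Since $z\circ M=0$, the coordinate $z$ vanishes on $E_s\oplus E_u$. In particular $E_c\ne0$, and $E_u$ is the unstable subspace of $A$.

No nonzero solution in $E$ tends to $0$. Strong transience therefore implies that **every nonzero solution in $E$ leaves $K$**.

Use the real Jordan decomposition $M=D+R+N$ into commuting parts. Here $D$ is diagonalizable over $\mathbb R$, $R$ is semisimple with imaginary spectrum, and $N$ is nilpotent. Fix an inner product for which $D$ is symmetric and $R$ is skew-symmetric. The eigenspaces of $D$ are then orthogonal and invariant.

**Step 1: A form with positive time averages.** Let $\Sigma$ be the unit sphere of $E$, with the flow $\varphi_t(y)=e^{tM}y/|e^{tM}y|$. Let $\delta(y)$ be the distance from $y$ to $K\cap\Sigma$, or $1$ if that set is empty.

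Every forward orbit meets $\{\delta>0\}$. By compactness there are $\ell,c>0$ with $\frac1\ell\int_0^\ell\delta(\varphi_ty)\,dt\ge c$ for all $y\in\Sigma$.

Approximate the even function $5\delta/c-3$ on $\Sigma$ to within $1$ by an even polynomial. Multiplying its terms by powers of $|y|^2$ gives a form $H$ on $E$, of even degree $d\ge2$, with

$$H\le-2\ \text{ on }K\cap\Sigma,\qquad \frac1\ell\int_0^\ell H(\varphi_ty)\,dt\ge1\ \text{ for all }y\in\Sigma. \tag{3}$$

**Step 2: The unstable subspace.** We claim that $U=L^{-k}(H|_{E_u})$ is positive definite on $E_u$ for all large $k$.

If $M$ is a scalar $\lambda$ on $E_u$, then $\varphi_t$ fixes the unit vectors of $E_u$. By (3), $U=H/(d\lambda)^k$ is then positive definite for *every* $k\ge1$. If $E_u=0$, there is nothing to prove.

In general, fix a unit vector $y\in E_u$ and set
$$h(s)=H(\varphi_{-s}y),\qquad w(s)=s^{k-1}|e^{-sM}y|^d.$$
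By (1), $(k-1)!\,U(y)=\int_0^\infty wh$. The function $g(s)=\int_0^\ell(1-\sigma/\ell)\,h(s+\sigma)\,d\sigma$ satisfies $|g|\le\ell\max_\Sigma|H|$, and by (3),
$$h(s)+g'(s)=\frac1\ell\int_0^\ell h(s+\sigma)\,d\sigma\ge1.$$
For $k\ge2$, integration by parts gives
$$\int_0^\infty wh\ \ge\ \int_0^\infty w-\ell\max_\Sigma|H|\int_0^\infty|w'|.$$
It thus suffices to prove $\int|w'|=O(k^{-1/2})\int w$, uniformly in $y$.

Decomposing $y$ along the eigenspaces of $D$ gives $|e^{-sM}y|^2=\sum_\lambda e^{-2\lambda s}|e^{-sN}y_\lambda|^2$. So $w$ is a finite sum of terms $s^{k-1}e^{-\mu s}q(s)$. Here $\mu>0$ ranges over a fixed finite set, and $q$ is a polynomial of bounded degree that is nonnegative on $\mathbb R$. It suffices to prove the estimate for each nonzero term.

Let $X$ be a Gamma random variable with density proportional to $s^{k-1}e^{-\mu s}$. The moments of $Z=(\mu X-k)/\sqrt k$ converge to those of a standard normal variable. Write $q(X)=\tilde q(Z)$, and scale $q$ so that the coefficient vector of $\tilde q$ has norm one.

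These normalized nonnegative polynomials form a compact set, and each has positive Gaussian expectation. Hence, uniformly for large $k$, $\mathbb E\,\tilde q(Z)$ is bounded below by a positive constant, while $\mathbb E\,\tilde q(Z)^2$ and $\mathbb E|\tilde q'(Z)|$ are bounded above. The ratio to be estimated is at most
$$\frac{\dfrac{\mu}{\sqrt k}\,\mathbb E|\tilde q'(Z)|+\mathbb E\Big[\tilde q(Z)\,\Big|\dfrac{k-1}{X}-\mu\Big|\Big]}{\mathbb E\,\tilde q(Z)}.$$
For $k\ge3$, $\mathbb E\big(\frac{k-1}X-\mu\big)^2=\mu^2/(k-2)$. By Cauchy–Schwarz, the ratio is $O(k^{-1/2})$. This proves the claim.

From now on, fix any odd $k$ for which $U$ is positive definite. We construct a variant of order $k$, which proves both assertions of the theorem.

**Step 3: Antiderivatives in the center directions.** Let $C_j=\ker(N^j|_{E_c})$, so that $0=C_0\subsetneq\dots\subsetneq C_\nu=E_c$. The spaces $E_j=C_j\oplus E_u$ are invariant. For $j\ge1$, define on $E_j$
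$$n_j(y)=|N^{j-1}y_c|^2.$$
This vanishes exactly on $E_{j-1}$. Also $Ln_j=0$, because $R$ is skew-symmetric and $N^jy_c=0$.

On $C_1$ the flow is $e^{tR}$. Let $\bar H$ be the long-time average of $H|_{C_1}$ under this flow. It is a form of degree $d$, and $\bar H\ge0$ by (3). With $\pi:E\to C_1$ the orthogonal projection, put
$$G=H-\bar H\circ\pi.$$
Then $G\le H$ on $E$ and $G=H$ on $E_u$.

Let $\mathcal F_m$ be the class of forms of total degree $2m+d$ that have degree at most $d$ in $y_u$. The operator $L$ preserves the degrees in $y_c$ and $y_u$ separately. It is invertible on every component of positive degree in $y_u$, since its eigenvalues there have positive real part.

We claim that for all large $m$ and all $1\le j\le\nu$, there is $Q_j\in\mathcal F_m$ on $E_j$ with

$$n_j\ \text{divides}\ Q_j,\qquad L^kQ_j=n_j^mG. \tag{4}$$

*Case $j=1$.* The component of $G|_{E_1}$ of degree zero in $y_u$ is $H|_{C_1}-\bar H$. On forms of degree $d$ on $C_1$, the operator $L$ is semisimple, and averaging is the projection onto $\ker L$ along $\operatorname{im}L$. So this component lies in $\operatorname{im}L=\operatorname{im}L^k$. The other components lie in $\operatorname{im}L^k$ by invertibility. Thus $G|_{E_1}=L^kY$ for a form $Y$ of degree $d$. Take $Q_1=n_1^mY$.

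*Case $j\ge2$.* The rational function
$$\chi=\langle N^{j-2}y_c,\,N^{j-1}y_c\rangle/n_j$$
satisfies $L\chi=1$ on $E_j\setminus E_{j-1}$. Use the Fitting decomposition of $L$ on forms of degree $d$ to write $G|_{E_j}=G_0+L^kY_1$, where a power of $L$ annihilates $G_0$.

For any rational function $F$ annihilated by a power of $L$, the finite sum
$$IF=\sum_{i\ge0}(-1)^i\frac{\chi^{i+1}}{(i+1)!}L^iF$$
satisfies $L(IF)=F$ by telescoping. In particular, $IF$ is again annihilated by a power of $L$. So $Y=I^kG_0+Y_1$ satisfies $L^kY=G$. It is a polynomial in $\chi$ whose coefficients are forms of degree $d$. For $m$ larger than its degree in $\chi$, take $Q_j=n_j^mY$. This proves (4).

Fix one such $m\ge1$ for all $j$. The component of $n_j^mG$ of degree $d$ in $y_u$ is $n_j^mH(y_u)$. By invertibility of $L$ there,

$$\text{the component of }Q_j\text{ of degree }d\text{ in }y_u\text{ is }n_j^mU(y_u). \tag{5}$$

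**Step 4: Gluing.** Consider the compact set
$$B=\{(\xi,r,\eta)\in E_c\times[0,1]\times E_u:\ |\xi|=1,\ r^2+|\eta|^2=1,\ G(r\xi+\eta)\le-1\}.$$
Let $B_j$ be its subset where $\xi\in C_j$, so $B_0=\emptyset$. For $F\in\mathcal F_m$ with components $F_i$ of degree $i$ in $y_u$, define the continuous function
$$\widehat F(\xi,r,\eta)=\sum_{i=0}^d r^{d-i}F_i(\xi+\eta).$$
Then $F(r\xi+\eta)=r^{2m}\widehat F(\xi,r,\eta)$.

Starting from $\Phi_0=0$, we construct $\Phi_j\in\mathcal F_m$ on $E_j$ with

$$\widehat{\Phi_j}>0\quad\text{and}\quad\widehat{L^k\Phi_j}<0\qquad\text{on }B_j. \tag{6}$$

Extend $\Phi_{j-1}$ to $E_j$ by composing it with the orthogonal projection onto $E_{j-1}$. Since $E_{j-1}$ is invariant, the extension still satisfies (6) on $B_{j-1}$. Let $\Phi'=\Phi_{j-1}+cQ_j$.

- By (4), $\widehat{L^kQ_j}=n_j(\xi)^mG(r\xi+\eta)$. This is zero on $B_{j-1}$ and negative on the rest of $B_j$. By (F4), $\widehat{L^k\Phi'}<0$ on $B_j$ for large $c$.
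- By (5), $\widehat{Q_j}=n_j(\xi)^mU(\eta)$ on $B_j\cap\{r=0\}$. This is nonnegative and vanishes only on $B_{j-1}$. By (F4), $\widehat{\Phi'}>0$ on $B_j\cap\{r=0\}$ for large $c$.
- Since $n_j$ divides $Q_j$, also $\widehat{\Phi'}>0$ on $B_{j-1}$.

Fix such a $c$. The form $F=n_j^{m+d/2}$ lies in $\mathcal F_m$ and has $LF=0$. The function $\widehat F=r^dn_j(\xi)^{m+d/2}$ is nonnegative on $B_j$ and vanishes only on $B_{j-1}$ and where $r=0$. By (F4), $\Phi_j=\Phi'+c'F$ satisfies (6) for large $c'$.

Put $\Phi=\Phi_\nu$ and $d_1=2m+d$. By compactness and homogeneity, there is $c_1\in(0,1]$ such that

$$\Phi(y)\ge0,\quad L^k\Phi(y)\le-c_1|y_c|^{d_1}\qquad\text{for all }y\in E\text{ with }G(y)\le-|y|^d. \tag{7}$$

**Step 5: The stable subspace.** The form
$$\Psi(y_s)=\int_0^\infty\frac{t^{k-1}}{(k-1)!}\,|e^{tM}y_s|^{d_1}\,dt$$
is positive definite on $E_s$. Since $k$ is odd, formula (1) for $-M$ gives $L^k\Psi=-|y_s|^{d_1}$. Let
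$$\Theta(y)=\Phi(y_c+y_u)+c_2\Psi(y_s).$$

We have $G\le-2$ on $K\cap\Sigma$. By compactness there is $\kappa>0$ such that (7) applies to $y_c+y_u$ for every unit vector $y\in K$ with $|y_s|<\kappa$. On the remaining unit vectors of $K$, a large $c_2$ makes $\Theta\ge0$ and $L^k\Theta\le-1$. By homogeneity,
$$\Theta\ge0\quad\text{and}\quad L^k\Theta\le-c_1|y_c|^{d_1}\qquad\text{on }K.$$

For $y=(x,1)$ we have $z(y_c)=1$, so $|y_c|$ is bounded below by a positive constant. A positive multiple of $-\Theta(x,1)$ is therefore a variant of order $k$ on $S$. ∎

*Proof of Corollary 7.* Fix the order and degree supplied by Theorem 6. The coefficient vectors of such variants form a nonempty semialgebraic set defined over $\mathbb Q$. By Tarski's transfer principle, it contains a real algebraic point. For $P\equiv\neg S$, the left premise of $\mathrm{SP}^k$ is trivially valid. ∎

### B.4 Proofs of Lemma 8 and Theorem 9

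*Proof of Lemma 8.* There are two cases.

**Real eigenvalues.** Choose coordinates in which $w_0=(1,0)$ is not an eigenvector. The slope of $e^{-sA}w_0$ has nonzero derivative at $s=0$. By (F2), there is $C$ such that every form $H$ of degree $d\ge1$ satisfies
$$\max_{|x|=1}|H(x)|\le C^d\int_0^1|H(e^{-sA}w_0)|\,ds.$$
Also $|e^{-sA}w_0|\le C'e^{-cs}$ for $s\ge0$ and some $c>0$. So there is $T_0\ge1$, independent of $d$, such that every nonzero $H$ satisfies
$$\int_{T_0}^\infty|H(e^{-sA}w_0)|\,ds<\int_0^1|H(e^{-sA}w_0)|\,ds.$$

Apply this to $H\circ e^{tA}$ and use (1). If $H\ne0$ is nonnegative along the solution through $w_0$ during $[t-T_0,t]$, then $L^{-1}H$ is positive at time $t$.

Let $\Omega$ be the union of the lines through $e^{tA}w_0$ for $0\le t\le k_0T_0$. It is a closed double sector containing no eigenvector. Every nonzero solution converges in direction to an eigenvector and so leaves $\Omega$.

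Suppose $F$ is a nonzero form of positive degree with $L^kF\ge0$ on $\Omega$, where $k\le k_0$. By induction on $i$, the form $L^{k-i}F$ is positive along the solution during $[iT_0,k_0T_0]$, for $1\le i\le k$. Thus $F$ is positive somewhere on $\Omega$.

**Non-real eigenvalues.** After a linear change of coordinates and a rescaling of time, the ODE is $r'=ar,\ \theta'=1$ in polar coordinates, with $a>0$. For $0<\gamma<1$, let $\Omega_\gamma$ be the double sector $\theta\in[0,\pi-\gamma]$ modulo $\pi$. All nonzero solutions leave it.

Fix $\gamma_0\in(0,\frac12)$ with $a\log\frac1{2\gamma_0}\ge10\pi$. Suppose $\gamma\le\gamma_0$, $k\le k_0$, and a nonzero form $F$ of degree $d\ge1$ satisfies $F\le0\le L^kF$ on $\Omega_\gamma$. We first bound $d$ independently of $\gamma$.

The symmetry of $\Omega_\gamma$ forces $d$ to be even. Write $-F=r^dg(\theta)$, scaled so that $\max|g|=1$. Then $g$ has period $\pi$. On $[0,\pi-\gamma_0]$, the function $e^{ad\theta}g(\theta)$ is nonnegative and has nonpositive $k$-th derivative. Taylor's theorem at $0$ and (F3) give, on this interval,
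$$0\le g(\theta)\le\Lambda_de^{-ad\theta},\qquad\text{where }\ \Lambda_d=\sum_{j<k_0}\frac{(\pi(a+1)d)^j}{j!}.$$

For large $d$, this bound is below $1$ on $[\gamma_0,\pi-\gamma_0]$. Hence $|g(\theta_0)|=1$ for some $\theta_0\in[-\gamma_0,\gamma_0]$.

Let $|x|\le2\gamma_0$ and $0<|y|\le\gamma_0$. Since $\log|g|\le0$ on $\mathbb R$, the integral in (F3) may be restricted to $[2\gamma_0,1]$. There $(\theta-x)^2+y^2\le5\theta^2$, so
$$\log|g(x+iy)|\le d|y|+\log\Lambda_d-\frac{ad|y|}{5\pi}\log\frac1{2\gamma_0}\le\log\Lambda_d-d|y|.$$
Average the subharmonic function $\log|g|$ over the circle of radius $\gamma_0$ about $\theta_0$. This gives
$$0\le\log\Lambda_d-2d\gamma_0/\pi.$$
Since $\Lambda_d$ is a polynomial in $d$, the degree is bounded independently of $\gamma$.

Now suppose such forms exist for arbitrarily small $\gamma$. Along a sequence $\gamma\to0$, we may fix $k$ and $d$ and pass to a limit of normalized forms. The limit is a nonzero form with $F\le0\le L^kF$ on the whole plane. But on the unit circle,

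$$\int_0^{2\pi}L^kF\,d\theta=(ad)^k\int_0^{2\pi}F\,d\theta<0. \tag{8}$$

This is a contradiction, so $\Omega_\gamma$ works for small $\gamma$. ∎

*Proof of Theorem 9.* Theorem 6 gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. Suppose statement 1 fails, and fix $k_0$.

The unstable subspace then has a non-real eigenvalue, two distinct real eigenvalues, or a nontrivial Jordan block. In each case it contains an invariant plane $V$ on which $A$ is not scalar. Let $\Omega\subset V$ be the cone from Lemma 8.

Let $V_0$ be the generalized kernel of $A$. The Fitting decomposition gives $b=b_0+Ab_1$ with $b_0\in V_0$. Hence the ODE has the polynomial solution
$$x_0(t)=-b_1+\sum_{i\ge0}\frac{t^{i+1}}{(i+1)!}A^ib_0.$$
Its image is a closed subset of $-b_1+V_0$. Define the semialgebraic set
$$S=\{x_0(t)+w:\ t\in\mathbb R,\ w\in\Omega,\ |w|\ge(1+|x_0(t)|)^2\}.$$

Since $V\cap V_0=0$, the component $w$ is an affine function of the point. Thus $S$ is closed. Along a solution, $w$ follows $w'=Aw$ and so leaves $\Omega$. The bound $|x_0(t)|\le|w|^{1/2}$ gives $S_\infty\subseteq\Omega$. So $S$ is strongly transient.

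Suppose $p$ is a variant of order $k\le k_0$ on $S$. Put $\tilde p(t,w)=p(x_0(t)+w)$. In these coordinates, the Lie derivative is $\partial_t+L_V$, where $L_V$ is the Lie derivative on $V$.

If $\tilde p$ does not depend on $w$, then $\tilde p\le0$ and $\partial_t^k\tilde p\ge1$ for all $t$, which is impossible. Otherwise, let $F(t,w)$ be its leading homogeneous part in $w$. Scaling $w$ to infinity gives
$$F\le0\le(\partial_t+L_V)^kF\qquad\text{on }\mathbb R\times\Omega.$$
Let $F_0(w)\ne0$ be the coefficient of the highest power of $t$ in $F$. Letting $t\to+\infty$ gives $F_0\le0\le L_V^kF_0$ on $\Omega$, contradicting Lemma 8. So statement 3 fails. ∎

## C Counterexamples

Both examples are valid liveness properties that $\mathrm{SP}^k$ cannot prove for any order, variant or staging set. They also show that the hypothesis at infinity in Theorem 6 is needed.

**Counterexample 2 (Trapping at infinity).** The sequent $u\ge1\vdash\langle\alpha\rangle\,v>0$ is valid because the slope grows at unit speed. Every staging set contains the closed set $\{u\ge1,\ v\le0\}$. All solutions leave this set, but it covers all negative slopes. By Lemma 1, it has no variant of any order. Its cone at infinity contains the growing solution $(0,-e^t)$.

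**Counterexample 3 (Opposite directions).** The sequent
$$u^2+v^2\ge1\ \vdash\ \langle u'=u-v,\ v'=u+v\rangle\,(u>0\land v>0)$$
is valid, and the goal is always reached within time $2\pi$. Every staging set contains
$$S=\{u^2+v^2\ge1\}\cap\{u\le0\ \text{or}\ v\le0\}.$$
All solutions leave $S$. All nonzero solutions also leave its one-sided cone at infinity, which consists of three quadrants.

The leading form $F$ of a variant of order $k$ would satisfy $F\le0\le L^kF$ on these quadrants. Two of them are opposite, so $F$ has even degree. Both inequalities then hold on the whole plane, contradicting (8). Hence $S$ has no variant of any order, although its escape time is uniformly bounded.
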